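# A SHORT PROOF OF THE LI–NG THEOREM ON CONSTRAINT QUALIFICATION FOR AN INFINITE SYSTEM OF CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of continuous convex inequalities in a Banach space, depending continuously on an index in a compact metric space, and a closed convex set $C$ of finite dimension $l$. Li and Ng proved that the basic constraint qualification relative to $C$ passes from the finite subsystems to the whole system, provided that any $l$ or fewer of the inequalities satisfy the Slater condition relative to $C$. We give a short proof based on one separation argument and Carathéodory's theorem. It shows that the assumption that finite subsystems satisfy the basic constraint qualification is redundant, that the index set need only be compact, and that upper semicontinuity in the index suffices.

**Key words.** infinite system of convex inequalities, basic constraint qualification, Slater condition, Fritz John condition, Carathéodory's theorem

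**AMS subject classifications.** Primary, 90C34; Secondary, 90C25, 90C46

## 1. Introduction.

Let $\{g_i : i\in I\}$ be a nonempty family of continuous convex functions on a real Banach space $X$, and let $C\subseteq X$ be nonempty, closed, and convex. We are concerned with the system

$$g_i(x)\le 0,\qquad i\in I, \tag{1.1}$$

and with the set $K$ of its solutions in $C$. As in [7], the function $G:=\sup_{i\in I}g_i$ is taken to be finite and continuous. For $x\in K$, put

$$I(x):=\{i\in I: g_i(x)=G(x)\},\qquad N'(x):=\operatorname{cone}\bigcup_{i\in I(x)}\partial g_i(x).$$

The system satisfies the *basic constraint qualification* (BCQ) relative to $C$ if its normal cones obey

$$N_K(x)\subseteq N_C(x)+N'(x)\qquad\text{for all }x\in K. \tag{1.2}$$

It satisfies the *Slater condition* (SC) relative to $C$ if $G$ is negative at some point of the relative interior $\operatorname{ri}C$.

Li, Nahak, and Singer [10] studied these conditions for infinite systems when $C=X$ is finite dimensional. Li and Ng [7] took up the present setting, and their principal result on passing from finite subsystems to (1.1) reads as follows.

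**Theorem 1.1** ([7, Theorem 3.10]). *Let $I$ be a compact metric space and let $\dim C=l<\infty$. Assume that*

(i) *$i\mapsto g_i(x)$ is continuous for every $x\in X$;*

(ii) *every finite subsystem of (1.1) satisfies the BCQ relative to $C$;*

(iii) *every subsystem of at most $l$ inequalities satisfies the SC relative to $C$.*

*Then (1.1) satisfies the BCQ relative to $C$.*

The proof in [7] approximates $I$ by an increasing sequence of finite sets and renorms the span of $C-x_0$, where $x_0$ is the point under study. It then shows that metric projections onto the corresponding feasible sets converge, applies (ii) at each projection, bounds the resulting multipliers, and passes to the limit. Related results for infinite families of convex sets were later obtained in [8, 9].

It is classical that, for a compact index set in finite dimensions, a Slater point for the whole system yields multipliers; see [10, 11]. The Helly-type reductions to finite subprograms in [1, 2] likewise ask for strict feasibility of any $l+1$ constraints. Theorem 1.1 asks for it only for $l$ constraints, and its hypotheses do not imply the SC for (1.1). The two inequalities $x^2+x\le0$ and $x^2-x\le 0$ on $C=\mathbb R$ already show this.

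Our proof treats both situations at once and does not approximate the system. Given a normal vector $v$ to $K$, separation gives a Fritz John relation for $v$. If the coefficient of $v$ is positive, we divide by it. If it is zero, (iii) forces the subgradients in the relation to span the whole space. We then write $v$ as a linear combination of these subgradients and add a large multiple of the relation to make the coefficients positive. Neither (ii) nor a formula for $\partial G$ is used, and no result of [7] is invoked.

The ingredients are old. The separation step is the usual argument of Gordan and John [6], and we include its proof in full. The count of dimensions is familiar from Chebyshev approximation under the Haar condition [3, Chapter 3]. Adding a positive relation is a standard device in the theory of positive spanning sets [4]. What we contribute is the observation that these steps give Theorem 1.1 directly. We are not aware of an earlier statement that (ii) is redundant.

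Section 2 contains the separation step. In section 3 we prove a pointwise strengthening of Theorem 1.1, describe what happens when the SC fails, and check that the number $l$ in (iii) cannot be lowered when $l\ge2$.

## 2. Preliminaries and a theorem of the alternative.

We write $\operatorname{conv}W$ for the convex hull of $W$ and $\operatorname{cone}W$ for the set of finite nonnegative combinations of its elements, so that $\operatorname{cone}\emptyset=\{0\}$. The dimension of $C$ is that of its affine hull. For a convex set $D$, a point $x\in D$, and a convex function $g$,

$$N_D(x):=\{a\in X^*:\langle a,y-x\rangle\le0\text{ for all }y\in D\},$$

$$\partial g(x):=\{a\in X^*:\langle a,y-x\rangle\le g(y)-g(x)\text{ for all }y\in X\}.$$

For $x\in K$, let

$$A(x):=\{i\in I:g_i(x)=0\}.$$

Since $G(x)\le 0$, we have $A(x)\subseteq I(x)$.

Apart from the Hahn–Banach extension theorem, we use the following textbook facts in $\mathbb R^d$; see [12, sections 11, 14, 17, and 23].

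(a) (Carathéodory.) Each point of $\operatorname{conv}W$ is a convex combination of at most $d+1$ points of $W$, and each point of $\operatorname{cone}W$ is a nonnegative combination of at most $d$ of them. If $W$ is compact, so is $\operatorname{conv}W$.

(b) A nonempty compact convex set and a nonempty closed convex set disjoint from it can be strongly separated. If $C$ is convex and $0\in C$, the negative polar of $N_C(0)$ is the closure of $\mathbb R_+C$.

(c) A finite convex function $g$ has directional derivative $g'(x,y)=\max_{a\in\partial g(x)}\langle a,y\rangle$.

**Lemma 2.1.** *Let $X=\mathbb R^l$ and $0\in K$. Suppose that $I$ is a compact space and that $i\mapsto g_i(x)$ is upper semicontinuous for every $x$. Put $T:=\bigcup_{i\in A(0)}\partial g_i(0)$. If no $y\in C$ satisfies $g_i(y)<0$ for all $i\in I$, then*

$$0\in N_C(0)+\operatorname{conv}T. \tag{2.1}$$

*Proof.* The set

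$$\{(i,a)\in I\times\mathbb R^l:\ \langle a,z\rangle\le g_i(z)\text{ for all }z\in\mathbb R^l\}$$

is closed, by upper semicontinuity. Its projection to $\mathbb R^l$ is $T$, because the inequality at $z=0$ forces $g_i(0)=0$. Projection along a compact factor is a closed map, so $T$ is closed. It is bounded, since $\langle a,z\rangle\le G(z)$ for all $a\in T$ and all $z$. Thus $T$ and $\operatorname{conv}T$ are compact.

Suppose that (2.1) fails. We first find $y\in C$ with

$$\langle a,y\rangle<0\qquad\text{for all }a\in T. \tag{2.2}$$

If $T$ is empty, any $y\in C$ will do. Otherwise, separate $\operatorname{conv}T$ strongly from the closed cone $-N_C(0)$. By (b), this gives a solution of (2.2) in the closure of $\mathbb R_+C$. The solution set of (2.2) is open, as $T$ is compact. It is also invariant under positive scaling and omits $0$. Hence it meets $C$.

For each $i\in I$ we now have $g_i(ty)<0$ for all small $t>0$. This follows from (2.2) and (c) if $g_i(0)=0$, and from continuity if $g_i(0)<0$. So the open sets

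$$U_t:=\{i\in I:g_i(ty)<0\},\qquad 0<t\le1,$$

cover $I$. They grow as $t$ decreases, because $g_i(sy)\le (s/t)\,g_i(ty)$ for $0<s\le t$. By compactness, $U_t=I$ for some $t$. Since $ty\in C$, this contradicts the hypothesis. $\square$

## 3. The BCQ under the SC for subsystems.

**Theorem 3.1.** *Let $I$ be a compact space, let $i\mapsto g_i(x)$ be upper semicontinuous for every $x\in X$, and let $\dim C=l<\infty$. Let $x_0\in K$, and assume that*

(H) *for each $J\subseteq A(x_0)$ with $|J|\le l$, some $y\in C$ satisfies $g_j(y)<0$ for all $j\in J$.*

*Then*

$$N_K(x_0)=N_C(x_0)+\operatorname{cone}\bigcup_{i\in A(x_0)}\partial g_i(x_0). \tag{3.1}$$

*Proof.* The inclusion $\supseteq$ is immediate from the definitions. For the other one, translate so that $x_0=0$. If $l=0$, then $N_C(0)=X^*$ and there is nothing to prove, so let $l\ge1$.

We may replace $X$ by $Z:=\operatorname{span}C$. Indeed, whether a functional lies in $N_C(0)$ or $N_K(0)$ depends only on its restriction to $Z$. Moreover, for $i\in A(0)$, a subgradient of $g_i|_Z$ at $0$ is dominated on $Z$ by the sublinear function $g_i'(0,\cdot)$. By the Hahn–Banach theorem it extends to a linear functional on $X$ dominated by $g_i'(0,\cdot)\le g_i$. The extension is bounded above near $0$, hence continuous, and so it belongs to $\partial g_i(0)$. From now on $X=\mathbb R^l$.

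Let $v\in N_K(0)$. Adjoin to (1.1) the inequality $-\langle v,x\rangle\le0$, with a new isolated index. No $y\in C$ satisfies the enlarged system strictly, for such a $y$ would be a point of $K$ with $\langle v,y\rangle>0$. Lemma 2.1 therefore gives

$$\mu v=n+\sum_{j=1}^m\lambda_ja_j,\qquad \mu\ge0,\quad\lambda_j>0,\quad\mu+\sum_{j=1}^m\lambda_j=1, \tag{3.2}$$

where $m\ge0$, $n\in N_C(0)$, $a_j\in\partial g_{i_j}(0)$, and $i_j\in A(0)$. If $\mu>0$, we divide by $\mu$ and are done. Otherwise,

$$n+\sum_{j=1}^m\lambda_ja_j=0,\qquad\lambda_j>0,\quad\sum_{j=1}^m\lambda_j=1. \tag{3.3}$$

We claim that (3.3) and (H) imply that $a_1,\dots,a_m$ span $\mathbb R^l$. If not, they lie in a subspace of dimension $l-1$. By (a), $-n$ is then a convex combination of at most $l$ of them. By (H), there is $y\in C$ such that

$$\langle a_j,y\rangle\le g_{i_j}(y)<0$$

for each $a_j$ in this combination. Hence $\langle n,y\rangle>0$, contrary to $n\in N_C(0)$. The claim follows.

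We can thus write $v=\sum_{j=1}^m c_ja_j$ with real $c_j$. Adding $s$ times the relation (3.3), we obtain

$$v=sn+\sum_{j=1}^m(c_j+s\lambda_j)\,a_j .$$

For large $s>0$ all the coefficients are positive, so $v$ belongs to the right-hand side of (3.1). $\square$

*Proof of Theorem 1.1.* Let $x_0\in K$. Assumption (i) gives upper semicontinuity, and (iii) gives (H). Since $A(x_0)\subseteq I(x_0)$, (3.1) implies the inclusion (1.2) at $x_0$. $\square$

**Remark 3.1.** Assumption (ii) was not used. In fact it follows from (iii), by Theorem 3.1 applied to a finite index set with the discrete topology. Also, at most $l$ subgradients are needed for each element of (3.1), as one sees by applying (a) in $Z^*$ before extending them to $X$.

The same argument shows how far the hypotheses are from the SC for the whole system.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, either (1.1) satisfies the SC relative to $C$, or there is $J\subseteq A(x_0)$ with $|J|\le l+1$ such that*

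$$\{x\in C:g_j(x)\le0\text{ for all }j\in J\}=\{x_0\}.$$

*In the latter case, $K=\{x_0\}$.*

*Proof.* If $l=0$, take $J=\emptyset$. Otherwise reduce, as above, to $x_0=0$ and $X=\mathbb R^l$.

Suppose that some $y\in C$ satisfies all the inequalities strictly. The supremum defining $G(y)$ is attained, so $G(y)<0$. Since $G$ is continuous and $\operatorname{ri}C$ is dense in $C$, the SC holds.

If there is no such $y$, Lemma 2.1 and (a) give a relation (3.3) with $m\le l+1$. By the claim in the preceding proof, the $a_j$ span $\mathbb R^l$. Let $x\in C$ satisfy $g_{i_j}(x)\le 0$ for all $j$. Every term in

$$\langle n,x\rangle+\sum_{j=1}^m\lambda_j\langle a_j,x\rangle=0$$

is nonpositive, and hence is zero. So $x$ is orthogonal to all the $a_j$, and $x=0$. $\square$

**Remark 3.2.** For $l\ge2$, the bound $l$ in (iii) cannot be replaced by $l-1$, even when (i) and (ii) are kept. The following example adapts the planar one in [7, Example 3.4] to each such dimension.

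**Example 3.1.** Let $C=X=\mathbb R\times\mathbb R^{l-1}$, with points $(s,u)$. Let $b_1,\dots,b_{l-1}$ be a basis of $\mathbb R^{l-1}$, and put $b_l:=-(b_1+\dots+b_{l-1})$. Take $I=[0,1]\cup\{2,\dots,l\}$ and

$$g_i(s,u):=\begin{cases} is+\langle b_1,u\rangle-i^2, & i\in[0,1],\\ \langle b_i,u\rangle, & i\in\{2,\dots,l\}.\end{cases}$$

Condition (i) is clear, and (ii) holds by Farkas' lemma [5], since the functions are affine. Any $l-1$ of the inequalities involve at most $l-1$ of the vectors $b_j$. These are linearly independent, so the inequalities have a common strict solution with $s=0$.

The inequalities with $i=0,2,\dots,l$ force $u=0$, and the remaining ones then give $K=\{(s,0):s\le0\}$. Thus $(1,0)\in N_K(0)$. However, $I(0)=\{0,2,\dots,l\}$, so $N'(0)=\{0\}\times\mathbb R^{l-1}$, while $N_C(0)=\{0\}$. The BCQ fails at the origin.
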